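# Exact Nash equilibria of partially shuffled multiplayer games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Nash equilibria of an arbitrary game after a small random relabelling. The game has a fixed number $N$ of players, with $n$ strategies each. For every player we mark a random fraction $\delta$ of the strategies, and randomly permute the effects that the marked strategies have on the other players. We prove that for large $n$, with probability at least $1-\varepsilon$, the resulting game has an exact equilibrium in which each player uses at most $K=\lceil (4N/(\delta\varepsilon))^N\log(4/\varepsilon)\rceil$ strategies, and a deterministic algorithm finds one in $2^{K^{O(1)}}n^{2N+1}$ operations. Thus, for fixed $N$ and $\delta$, an exact equilibrium can be computed in polynomial time with probability tending to one. In particular, this holds for random $N$-player games with i.i.d. payoffs from any distribution. Best-response cycles show that $K$ must grow at least like $1/\varepsilon$, and the problem is PPAD-hard when $\delta$ is polynomially small in $n$. The proof compares a random permutation with a map that gives many strategies the same label.

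## 1. Introduction

Karelas, Lugosi and Zhang [12] proved that in a large bimatrix game with i.i.d. continuous payoffs, the number of best-response cycles of length $2\ell$ is asymptotically Poisson with mean $1/\ell$. The payoff distribution plays no role. Since the harmonic series diverges, a cycle of bounded length is present with probability close to one. It is also easy to find: start from each strategy in turn, follow best responses for a few steps, and check for a return. Their paper ends by asking about payoffs that are not i.i.d., and about more than two players.

Mixed equilibria look far less tractable than cycles, because they depend on the values of the payoffs and not only on their order. Computing one is PPAD-complete for two players [7, 9] and FIXP-complete for three or more [11]. The two-player problem stays hard when independent noise of small constant size is added to every payoff [6].

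We show that a short search that returns to its starting point also produces exact equilibria. This holds for any fixed number of players, and the payoffs may be chosen by an adversary. The only randomness needed is a relabelling of a small fraction of the strategies.

### 1.1 Shuffled games

A game $G$ has $N\ge2$ players, each with strategy set $[n]=\{1,\dots,n\}$. We write $u_i(v;w_{-i})$ for the payoff of player $i$ when she plays $v$ and the others play $w_{-i}$. Let $s(G)$ be the least $k$ such that $G$ has a Nash equilibrium in which every player uses at most $k$ strategies.

> **Definition 1.1.** Let $\lambda=(\lambda_1,\dots,\lambda_N)$ be permutations of $[n]$. The game $G^\lambda$ has payoffs
> $$u_i^\lambda(v;w_{-i})=u_i\big(v;(\lambda_k(w_k))_{k\ne i}\big).$$
> We call $\lambda_k(w)$ the *label* of strategy $w$ of player $k$.
>
> Let $0<\delta\le1$ and $r=\lceil\delta n\rceil$. In a *$\delta$-shuffle*, independently for each player $i$, a uniformly random $r$-element set $R_i\subseteq[n]$ is *marked*. The map $\lambda_i$ is a uniformly random permutation on $R_i$ and the identity elsewhere.

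So a strategy keeps its meaning for its owner, while the other players see its label. In a bimatrix game $(\boldsymbol A,\boldsymbol B)$, a shuffle permutes some columns of $\boldsymbol A$ and some rows of $\boldsymbol B$. In general it moves at most a fraction $(N-1)r/n$ of the payoffs.

The *best-response digraph* of a bimatrix game with unique best responses has an arc from each strategy to the opponent's best response to it [12]. A shuffle makes the marked vertices on each side exchange their outgoing arcs.

### 1.2 Overview of results and related work

An *operation* is an arithmetic operation or a comparison. Constants hidden by $O(\cdot)$ may depend on $N$, and on nothing else.

> **Theorem 1.2.** Let $N\ge2$ and $\delta,\varepsilon\in(0,1]$, and suppose that
> $$K=\left\lceil\Big(\frac{4N}{\delta\varepsilon}\Big)^{N}\log\frac4\varepsilon\right\rceil,\qquad n\ge\frac{4K}{\delta}.\tag{1.1}$$
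> Let $G$ be any game with $N$ players and $n$ strategies each, and let $\lambda$ be a $\delta$-shuffle. With probability at least $1-\varepsilon$, both of the following hold.
>
> 1. We have $s(G^\lambda)\le K$.
> 2. The deterministic algorithm of Section 4.2, given only $G^\lambda$ and $K$, returns an exact equilibrium with supports of size at most $K$.
>
> The algorithm always stops within $2^{K^{O(1)}}n^{2N+1}$ operations. For $b$-bit integer payoffs, its bit complexity is $2^{K^{O(1)}}n^{2N+1}(b+\log n)^{O(1)}$.

Equilibria of three-player games can be irrational, so the output is given in algebraic form, as in Lemma 1.5. Note that the input consists of $Nn^N$ numbers.

Call a random game *independent* if all its payoffs are independent, and the payoffs of each player have a common law. These laws may have atoms and may depend on $n$.

> **Corollary 1.3.** Fix $N\ge2$. There are a constant $c=c(N)>0$ and a deterministic algorithm using $O(n^{2N+2})$ operations with the following property. For large $n$, it finds an exact equilibrium with probability at least $1-(\log n)^{-c}$ in
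>
> 1. a $\delta$-shuffle of any game, provided that $\delta\ge(\log n)^{-c}$;
> 2. any random independent game.

| Payoffs | Players | Finding an equilibrium | Reference |
|---|---|---|---|
| Worst case, plus small bounded i.i.d. noise | $2$ | PPAD-hard | [6] |
| i.i.d. Gaussian or uniform | $2$ | polynomial time, w.h.p. | [3] |
| i.i.d. Bernoulli$(p)$, for most $p=p(n)$ | $2$ | expected polynomial time | [8] |
| Worst case, shuffled, $\delta\ge(\log n)^{-c}$ | any fixed $N$ | polynomial time, w.h.p. | Corollary 1.3 |
| i.i.d. with any law | any fixed $N$ | polynomial time, w.h.p. | Corollary 1.3 |
| Worst case, shuffled, $\delta=n^{-\gamma}$ | $2$ | PPAD-hard | Theorem 5.3 |

*Table 1. Here w.h.p. means with probability tending to one. Hardness is under randomized reductions.*

**Random games.** With i.i.d. continuous payoffs, a pure equilibrium exists with probability tending to $1-1/e$ [10]. Bárány, Vempala and Vetta [3] used random polytopes to show that Gaussian and uniform bimatrix games have equilibria with supports of size two, with high probability. Collevecchio, Lugosi, Vetta and Zhang [8] obtained equilibria of random win-lose games from cycles in a bipartite digraph. The arguments of [3, 8] use two players and a particular payoff law. Ours uses neither, but unlike [8] it gives no bound on the expected time.

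**Smoothed analysis.** Spielman and Teng [18] introduced the study of randomly perturbed worst-case inputs. For equilibria under additive noise, hardness was proved by Chen, Deng and Teng [7] for polynomially small noise, and by Boodaghians, Brakensiek, Hopkins and Rubinstein [6] for constant noise. Our perturbation is the partial permutation model of Banderier, Beier and Mehlhorn [2], with the number of marks fixed. Our running time is exponential in a power of $1/(\delta\varepsilon)$, so it is not smoothed polynomial time in the strict sense of [18].

**Small supports.** Every game has approximate equilibria with supports of logarithmic size [14]. The equilibria in Theorem 1.2 are exact, and the bound on their supports does not depend on $n$.

**Methods.** Our search borrows the idea of a missing label from Lemke and Howson [13], and it grows supports as the double oracle method does [16]. We keep one missing label for every player at once. The main step, Lemma 3.1, then treats the players one at a time, in a manner reminiscent of McDiarmid's comparison of percolation models [15]. The link between cycles and equilibria used in Section 5.1 is due to Allamigeon, Gaubert and Meunier [1].

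### 1.3 Probabilistic and algebraic tools

Logarithms are natural, and $(x)_k=x(x-1)\cdots(x-k+1)$. A *$p$-random subset* of a finite set contains each element independently with probability $p$.

> **Lemma 1.4** (Margulis–Russo formula [17]). Let $U$ be a $p$-random subset of a finite set $R$, and let $\mathcal B$ be a family of subsets of $R$ that is closed under taking supersets. Then
> $$p\,\frac{d}{dp}\mathbb P(U\in\mathcal B)=\mathbb E\Big[\mathbf 1_{\{U\in\mathcal B\}}\,\big|\{v\in U:U\setminus\{v\}\notin\mathcal B\}\big|\Big].$$

The next statement combines quantifier elimination, the computation of sample points, and sign determination.

> **Lemma 1.5** ([4, Chapters 10, 13 and 14]). Let $Z$ be a set of real vectors defined by a prenex formula with at most two blocks of quantifiers, at most $k$ variables in total, and at most $k$ polynomials of degree at most $N+1$.
>
> With $2^{k^{O(1)}}$ operations one can compute a finite subset of $Z$ that meets every connected component of $Z$. Each point is given as a tuple of rational functions of a specified real root of a univariate polynomial. The signs at these points of any further polynomial of degree at most $N+1$ can be found within the same bound. For $b$-bit integer coefficients, the intermediate integers have $b\,2^{k^{O(1)}}$ bits.

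We also use that $\dim(\overline V\setminus V)<\dim V$ for every nonempty semialgebraic set $V$ [5, Proposition 2.8.13].

## 2. Partial labellings

In this section the game $G$ is fixed and nothing is random. We show that any partial assignment of labels is one label per player away from forcing an equilibrium.

### 2.1 Existence of completions

> **Definition 2.1.** A *labelling* is an injective map from a subset of $[n]$ to $[n]$.
>
> A tuple of $N$ labellings is a *certificate* if there is a mixed profile, supported in their domains, that is an equilibrium of $G^\lambda$ for every tuple of permutations $\lambda$ extending them.
>
> A *state* $(\pi,j)$ consists of labellings $\pi_i:T_i\to[n]$ and labels $j_i\in[n]\setminus\pi_i(T_i)$, for $i\in[N]$. A *completion* of the state is a tuple $v=(v_1,\dots,v_N)$, with $v_i\notin T_i$, such that
> $$\pi^+=\big(\pi_i\cup\{v_i\mapsto j_i\}\big)_{i\in[N]}$$
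> is a certificate.

Given a state, write $T_i=\{t_{i,1}<\dots<t_{i,m_i}\}$. Let $Y$ be the set of tuples $y=(y_1,\dots,y_N)$ in which $y_i$ is a probability vector indexed by $\{0,\dots,m_i\}$.

Suppose that each player $k\ne i$ independently shows the label $j_k$ with probability $y_{k,0}$, and the label $\pi_k(t_{k,a})$ with probability $y_{k,a}$ for $a\ge1$. Let $g_i(v,y)$ be the resulting expectation of $u_i(v;\cdot)$. This is a polynomial in $y$ of degree at most $N-1$. The *table* of the state consists of the sets $T_i$ and the polynomials $g_i(v,\cdot)$, for $i\in[N]$ and $v\in[n]$.

> **Lemma 2.2.** Every state has a completion.

*Proof.* Define
$$f_{i,0}(y)=\max_{v\notin T_i}g_i(v,y),\qquad f_{i,a}(y)=g_i(t_{i,a},y)\quad(1\le a\le m_i).$$
For every $z\ge0$, there is $y\in Y$ such that, for all $i$ and $a$,
$$y_{i,a}>0\quad\Longrightarrow\quad a\in\arg\max_{a'}\Big\{f_{i,a'}(y)+z\,(2^{a'}y_{i,a'})^N\Big\}.\tag{2.1}$$
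To see this, map $y$ to the set of all points of $Y$ supported on these maximizers. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

Take $z=0$. Let $v_i$ attain the maximum in $f_{i,0}(y)$, and put $t_{i,0}=v_i$. Since $\max_af_{i,a}(y)=\max_{v\in[n]}g_i(v,y)$, we obtain
$$y_{i,a}>0\quad\Longrightarrow\quad g_i(t_{i,a},y)=\max_{v\in[n]}g_i(v,y).\tag{2.2}$$
Let player $i$ play $t_{i,a}$ with probability $y_{i,a}$. If $\lambda$ extends $\pi^+$, then $g_i(v,y)$ is the payoff of $v$ against this profile in $G^\lambda$. By (2.2), the profile is an equilibrium. ∎

### 2.2 Computation of completions

Condition (2.2) involves all $n$ strategies, and solving it by general methods would cost $n^{O(K)}$ operations. We avoid this by using the term with $z$ in (2.1), a deformation of the kind that is standard in real algebraic geometry [4]. It reduces the problem to a finite list of candidates, even when the game is degenerate.

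> **Lemma 2.3.** Suppose that $|T_i|<K$ for all $i$. From the table alone, one can compute a completion $v$ and a point $y$ satisfying (2.2), deterministically and with $2^{K^{O(1)}}n^{N+1}$ operations.

*Proof.* Choose strategies $t_{i,0}=v_i\notin T_i$ and nonempty sets $I_i\subseteq\{0,\dots,m_i\}$. There are at most $n^N2^{NK}$ choices. For each choice, let $V$ be the set of $(y,z)\in Y\times(0,\infty)$ such that, for every $i$, the vector $y_i$ vanishes outside $I_i$ and
$$g_i(t_{i,a},y)+z\,(2^ay_{i,a})^N\quad\text{has the same value for all }a\in I_i.\tag{2.3}$$
Let $Z=\{y:(y,0)\in\overline V\}$.

**Step 1: $Z$ is finite.** Fix $z>0$. Regard (2.3) and $\sum_{a\in I_i}y_{i,a}=1$ as equations in the complex unknowns $y_{i,a}$ with $a\in I_i$. Since $g_i$ has degree less than $N$, their homogeneous parts of top degree are
$$(2^ay_{i,a})^N=(2^{a'}y_{i,a'})^N\quad(a,a'\in I_i),\qquad\sum_{a\in I_i}y_{i,a}=0 .$$
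The first equations give $|y_{i,a}|=2^{-a}\rho_i$ for some $\rho_i\ge0$. If $\rho_i>0$, the largest term of the sum exceeds all the others together in modulus, which is impossible. So the system has no solution at infinity.

A projective variety that misses a hyperplane is finite. Hence $V$ has finitely many points for each $z$, and $\dim V\le1$. As $Z\times\{0\}\subseteq\overline V\setminus V$, the set $Z$ is finite.

**Step 2: for some choice, a point of $Z$ satisfies (2.2).** Take solutions $y^z$ of (2.1) along a sequence $z\downarrow0$. After passing to a subsequence, we may assume that $y^z\to y$, that the supports $I_i$ of $y_i^z$ are constant, and that a fixed $v_i$ attains the maximum in $f_{i,0}(y^z)$.

For this choice $(y^z,z)\in V$, so $y\in Z$. For $a\in I_i$, condition (2.1) gives
$$g_i(t_{i,a},y^z)+z\,2^{aN}\ge\max_{v\in[n]}g_i(v,y^z).$$
Letting $z\to0$ yields (2.2).

**Step 3: the algorithm.** A point $y$ lies in $Z$ if and only if, for every $\rho>0$, there is $(y',z)\in V$ with $z+\|y-y'\|^2<\rho$. This formula has two blocks of quantifiers, $O(K)$ variables, and $O(K)$ polynomials of degree at most $N+1$. By Step 1, Lemma 1.5 lists all of $Z$ with $2^{K^{O(1)}}$ operations.

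Testing (2.2) at these points requires the signs of $O(Kn)$ further polynomials. We go through the choices in a fixed order and return the first success, which exists by Step 2. ∎

From now on, *the* completion of a state means the one computed in Lemma 2.3.

### 2.3 The search tree

A *root* is a state in which every $T_i$ is empty. Let $(\pi,j)$ be a state with completion $v$. A *child* of this state is obtained by choosing a nonempty set $D\subseteq[N]$ and, for each $i\in D$, extending $\pi_i$ to $v_i$ with any label outside $\pi_i(T_i)\cup\{j_i\}$. The tuple $j$ is unchanged.

> **Definition 2.4.** Let $\mathcal S_K$ be the set of certificates $\pi^+$ of all states that can be reached from a root in fewer than $K$ steps.

The family $\mathcal S_K$ depends only on $G$ and $K$. Every labelling that occurs in it has a domain of size at most $K$. Our aim is to show that a $\delta$-shuffle is likely to extend a member of $\mathcal S_K$.

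## 3. Merged labels

A single search succeeds only if each $v_i$ happens to carry the label $j_i$, which is unlikely. It becomes likely if a positive fraction of the strategies carry that label. In this section we show that we may pretend that this is so, at a small cost in probability.

### 3.1 A comparison inequality

Consider one player, with marked set $R$ and shuffle $\lambda$. Let $U$ be a $p$-random subset of $R$, chosen independently of $\lambda$ given $R$. If $U\neq\emptyset$, let $J$ be the label of a uniformly random element of $U$. The *merged map* is
$$\lambda^{(p)}(v)=\begin{cases}J,&v\in U,\\ \lambda(v),&v\notin U.\end{cases}$$

> **Lemma 3.1.** Let $\mathcal S$ be a random family of labellings, independent of $(R,\lambda,U,J)$. For every $\eta\in(0,1)$ there is $p\in[\eta,1]$ such that
> $$\mathbb P(\lambda\text{ extends a member of }\mathcal S)\ge(1-\eta)\,\mathbb P(\lambda^{(p)}\text{ extends a member of }\mathcal S).$$

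*Proof.* Let $q(p)$ be the probability on the right. Let $\mathcal E$ be the event that $\lambda$ extends no member of $\mathcal S$ whose domain avoids $U$, and put $h(p)=1-\mathbb P(\mathcal E)$. Both $q$ and $h$ are polynomials in $p$.

Call a pair $(v,j)$ with $v\in U$ *closing* if the partial map
$$\lambda|_{[n]\setminus U}\cup\{v\mapsto j\}$$
extends a member of $\mathcal S$. Given $\mathcal S$, $R$ and $\lambda$, the event $\mathcal E$ is increasing in $U$. Lemma 1.4 therefore gives
$$-p\,h'(p)=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{v\in U}\mathbf 1_{\{(v,\lambda(v))\text{ is closing}\}}\Big].$$

Now condition on $\mathcal S$, $R$, $U$ and the values of $\lambda$ outside $U$. This determines $\mathcal E$, the closing pairs, and the set $\lambda(U)$. Each $\lambda(v)$ with $v\in U$ is uniform on $\lambda(U)$, and so is $J$. Hence
$$-p\,h'(p)=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{v\in U}\mathbf 1_{\{(v,J)\text{ is closing}\}}\Big].$$

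Suppose that $\mathcal E$ holds and that $\lambda^{(p)}$ extends some $\pi\in\mathcal S$. The domain of $\pi$ must meet $U$. Since $\pi$ is injective, it meets $U$ in exactly one point $v$, and then $(v,J)$ is closing. It follows that
$$-p\,h'(p)\ge q(p)-h(p).\tag{3.1}$$

Let $q_*$ be the minimum of $q$ on $[\eta,1]$. On this interval, (3.1) gives
$$\frac{d}{dp}\,\frac{q_*-h(p)}{p}=\frac{-p\,h'(p)-(q_*-h(p))}{p^2}\ge0 .$$
Thus $(q_*-h(\eta))/\eta\le q_*-h(1)\le q_*$, that is, $h(\eta)\ge(1-\eta)q_*$. The probability that $\lambda$ extends a member of $\mathcal S$ is at least $h(\eta)$, so the lemma follows. ∎

### 3.2 Search length

We now merge labels for all players independently. Write $U_i$ and $J_i$ for the set and the label belonging to player $i$.

> **Lemma 3.2.** Let $n\ge4K/\delta$ and $p_1,\dots,p_N\in[\eta,1]$. The probability that $(\lambda_1^{(p_1)},\dots,\lambda_N^{(p_N)})$ extends no member of $\mathcal S_K$ is at most
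> $$Ne^{-\eta r}+\exp\big(-K(\eta\delta/2)^N\big).$$

*Proof.* Some $U_i$ is empty with probability at most $Ne^{-\eta r}$. We condition on all of them being nonempty, which leaves the players independent.

Start from the root with labels $j=(J_1,\dots,J_N)$. In each round, compute the completion $v$ of the current state, and ask for $\lambda_i^{(p_i)}(v_i)$ for every $i$. The answer is $J_i$ exactly when $v_i\in U_i$.

- If $v_i\in U_i$ for all $i$, stop. The merged maps extend the certificate of the current state.
- Otherwise, move to the child obtained by adding $v_i\mapsto\lambda_i(v_i)$ for every $i$ with $v_i\notin U_i$.

It suffices to show that in each of the first $K$ rounds, given the history, we stop with probability at least $(\eta\delta/2)^N$.

The history consists of the labels $J_i$ and the earlier questions and answers. Each question is determined by what came before it. A given history is therefore an intersection of $N$ events, one for each player, and the players remain conditionally independent.

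Fix a player and drop her index. Let $v$ be her current question. We must show that
$$\mathbb P(v\in U\mid\text{history})\ge\eta\delta/2.\tag{3.2}$$
If $v$ was asked before, then $v\in U$, since otherwise it would now belong to $T$. So assume that $v$ is new.

**Step 1: $v$ is marked with conditional probability at least $\delta/2$.** Let $M\subseteq[n]$ consist of $J$ and all earlier questions and answers of this player. Then $|M|<2K$.

If $v\in M$, then $v$ is either $J$ or the label of a different strategy. In both cases $v$ is marked.

Suppose that $v\notin M$. Renaming the elements of $[n]\setminus M$, simultaneously as strategies and as labels, preserves both the law of $(R,\lambda,U,J)$ and the history. All these elements are thus equally likely to be marked. Their common probability is at least $(r-2K)/n\ge\delta/2$.

**Step 2: a marked $v$ lies in $U$ with conditional probability at least $p$.** Condition also on $R$, where $v\in R$. Let $m$ be the number of marked strategies that have been asked and found to lie outside $U$.

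Take any nonempty $U\subseteq R$ that agrees with the history about which of the asked strategies belong to it. Given this $U$, the recorded value of $J$ and the $m$ recorded labels occur with probability $1/(r)_{m+1}$. This does not depend on $U$.

Hence $U$ is distributed as a $p$-random subset of $R$, conditioned on the status of the asked strategies and on being nonempty. The first conditioning does not affect $v$. The second can only increase the probability that $v\in U$.

Since $p\ge\eta$, the two steps give (3.2). ∎

## 4. Equilibria of shuffled games

In this section we prove Theorem 1.2 and Corollary 1.3.

### 4.1 Support size

> **Theorem 4.1.** Under (1.1), a $\delta$-shuffle extends a member of $\mathcal S_K$ with probability at least $1-\varepsilon$.

*Proof.* Let $\eta=\varepsilon/(2N)$. We choose $p_1,\dots,p_N\in[\eta,1]$ one after another. For $0\le i\le N$, let $Q_i$ be the probability that
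$$\big(\lambda_1^{(p_1)},\dots,\lambda_i^{(p_i)},\lambda_{i+1},\dots,\lambda_N\big)$$
extends a member of $\mathcal S_K$. We need a lower bound on $Q_0$.

Suppose that $p_1,\dots,p_{i-1}$ have been chosen. Consider the members of $\mathcal S_K$ whose $k$th component is extended by $\lambda_k^{(p_k)}$ for all $k<i$, and by $\lambda_k$ for all $k>i$. Let $\mathcal S$ be the set of their $i$th components. This random family is independent of all the randomness of player $i$. Lemma 3.1 therefore provides $p_i\in[\eta,1]$ with $Q_{i-1}\ge(1-\eta)Q_i$. Consequently,
$$Q_0\ge(1-\eta)^NQ_N\ge(1-\varepsilon/2)\,Q_N .$$

We bound $Q_N$ by Lemma 3.2. The choice of $K$ gives $\exp(-K(\eta\delta/2)^N)\le\varepsilon/4$. Since $r\ge4K$ and $N\ge2$, we also have
$$\eta r\ge2\varepsilon K/N\ge N\log(4/\varepsilon),$$
so that $Ne^{-\eta r}\le N(\varepsilon/4)^N\le\varepsilon/4$. Thus $Q_N\ge1-\varepsilon/2$, and $Q_0\ge1-\varepsilon$. ∎

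If $\lambda$ extends a member of $\mathcal S_K$, then $s(G^\lambda)\le K$. This proves the first part of Theorem 1.2.

### 4.2 Running time

The algorithm knows neither $G$ nor $\lambda$, but it can read tables from $G^\lambda$. Take a pure profile $w$ and sets $T_i$ with $w_i\notin T_i$. Consider the state
$$\pi_i=\lambda_i|_{T_i},\qquad j_i=\lambda_i(w_i).\tag{4.1}$$
For this state, $g_i(v,y)$ is the payoff of $v$ in $G^\lambda$ when each player $k\neq i$ plays $w_k$ with probability $y_{k,0}$ and $t_{k,a}$ with probability $y_{k,a}$ for $a\ge1$.

> **Algorithm.** For each $w\in[n]^N$, run the following procedure at depth $0$, with all $T_i$ empty.
>
> 1. Read the table of (4.1), and compute $v$ and $y$ by Lemma 2.3.
> 2. If $v=w$, output the profile described by $y$ and stop.
> 3. If the depth is less than $K-1$, make one recursive call at the next depth for every nonempty $D\subseteq\{i:v_i\ne w_i\}$. In this call, $v_i$ is added to $T_i$ for each $i\in D$.
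>
> If no call produces an output, report failure.

The test $v=w$ plays the role of a best-response path returning to its starting point.

*Proof of the remaining claims of Theorem 1.2.* If $v=w$, then $\lambda$ extends the certificate of the state (4.1). So every output is an equilibrium of $G^\lambda$, with supports of size at most $K$.

Suppose that $\lambda$ extends a member of $\mathcal S_K$. This member is the certificate of a state $(\pi,j)$ reached from a root by some sets $D_1,\dots,D_d$, with $d<K$. Put $w_i=\lambda_i^{-1}(j_i)$. Every state on this path has the form (4.1), because its labellings are restrictions of those in $\pi$.

Completions depend only on tables. So the branch of the algorithm given by $w$ and $D_1,\dots,D_d$ visits exactly these states, and $v=w$ at the last one. The algorithm therefore succeeds on the event of Theorem 4.1.

There are at most $n^N2^{NK}$ calls, and each costs $2^{K^{O(1)}}n^{N+1}$ operations. The polynomials passed to Lemma 1.5 are formed directly from the input payoffs, so bit lengths do not accumulate between calls. This gives both complexity bounds. ∎

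### 4.3 Polynomial time and random independent games

*Proof of Corollary 1.3.* Let $C$ be such that the algorithm uses at most $2^{K^C}n^{2N+1}$ operations. Put $c=1/(3NC)$ and $\varepsilon=\delta_0=(\log n)^{-c}$. Run the algorithm with the value of $K$ that (1.1) assigns to $\delta_0$ and $\varepsilon$.

Then $K=(\log n)^{2Nc+o(1)}$. For large $n$ we thus have $2^{K^C}\le n$ and $n\ge4K/\delta_0$. A larger $\delta$ only lowers the depth that is needed. This proves the first part.

Now let $G$ be a random independent game, and let $\lambda$ be an independent $1$-shuffle. For each value of $\lambda$, passing to $G^\lambda$ permutes the payoffs of each player among themselves. Hence $G^\lambda$ has the same law as $G$. Applying the first part conditionally on $G$ proves the second. ∎

The same argument shows that a random independent game satisfies $\mathbb P(s(G)\le K)\ge1-\varepsilon$ whenever (1.1) holds with $\delta=1$.

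## 5. Lower bounds

In this section we show that neither $\varepsilon$ nor $\delta$ can be removed from the bounds, even for two players.

### 5.1 Best-response cycles

The next lemma is a form of the dominance results in [1]. We include its short proof.

> **Lemma 5.1.** Let $\boldsymbol A$ and $\boldsymbol B$ be positive $n\times n$ matrices. Suppose that in each column of $\boldsymbol A$ and each row of $\boldsymbol B$, one entry is more than $n$ times every other. Then the strategies used in any equilibrium form a union of cycles of the best-response digraph.

*Proof.* Let $(x,y)$ be an equilibrium with supports $P$ and $Q$, and let $\alpha=\max_v(\boldsymbol Ay)_v$. Write $\mathrm{BR}$ for the best-response map. For every $w\in Q$ we have $y_wa_{\mathrm{BR}(w),w}\le\alpha$. If $v\notin\mathrm{BR}(Q)$, then
$$(\boldsymbol Ay)_v<\frac1n\sum_{w\in Q}y_wa_{\mathrm{BR}(w),w}\le\alpha .$$
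Thus $P\subseteq\mathrm{BR}(Q)$, and likewise $Q\subseteq\mathrm{BR}(P)$. Comparing sizes shows that $\mathrm{BR}$ permutes the vertices in $P$ and $Q$. ∎

> **Theorem 5.2.** Let $G$ be a bimatrix game whose payoffs are independent copies of $\exp(\xi^{-2})$, where $\xi$ is uniform on $(0,1)$. For every fixed $K$,
> $$\liminf_{n\to\infty}\mathbb P(s(G)>K)\ge\exp\Big(-\sum_{\ell=1}^K\frac1\ell\Big)\ge\frac1{eK}.$$

*Proof.* Let $\xi_1<\xi_2$ be the two smallest of $n$ independent uniform variables. Outside an event of probability $O(n^{-3/2})$, we have $\xi_2\le3(\log n)/n$ and $\xi_2-\xi_1\ge n^{-5/2}$. For large $n$, these inequalities imply
$$\xi_1^{-2}-\xi_2^{-2}\ge2(\xi_2-\xi_1)\,\xi_2^{-3}>\log n .$$
By the union bound, the hypothesis of Lemma 5.1 holds with probability $1-o(1)$.

Let $X_\ell$ count the cycles of length $2\ell$. The count of disjoint cycles in the proof of [12, Theorem 2.1] gives
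$$\mathbb E\Big[\prod_{\ell\le K}(X_\ell)_{k_\ell}\Big]=\frac{(n)_L^2}{n^{2L}}\prod_{\ell\le K}\ell^{-k_\ell},\qquad L=\sum_{\ell\le K}\ell k_\ell .$$
So $X_1,\dots,X_K$ converge to independent Poisson variables with means $1,\frac12,\dots,\frac1K$. If they all vanish and Lemma 5.1 applies, then $s(G)>K$. ∎

A support bound that holds with probability $1-\varepsilon$ for all payoff laws must therefore be at least $1/(e\varepsilon)$.

### 5.2 Sparse shuffles

> **Theorem 5.3.** Let $N=2$.
>
> 1. If $1\le m\le n/(8r)$, there is a game $G$ with $\mathbb P(s(G^\lambda)\ge m)\ge3/4$.
> 2. Fix $\gamma\in(0,1)$ and let $\delta=n^{-\gamma}$. Suppose that a polynomial-time algorithm finds an equilibrium of $G^\lambda$ with probability at least $1/2$, for every integer game $G$. Then every problem in PPAD has a randomized polynomial-time algorithm.

*Proof.* Let $H$ be an $m\times m$ game with nonnegative payoffs, where $m\le n/(8r)$. Form $G$ by giving each player $n-m$ new strategies. A new strategy always pays its owner $-1$, and an old strategy pays $0$ against a new one.

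The new strategies are strictly dominated, so $G$ and $H$ have the same equilibria. With probability at least $1-2mr/n\ge3/4$, no old strategy is marked. In that case $G^\lambda=G$.

For the first part, let the row player in $H$ receive $1$ when the two strategies agree, and let the column player receive $1$ when they differ. All other payoffs are $0$. The only equilibrium of $H$ is uniform.

For the second part, take $n=\lceil(16m)^{1/\gamma}\rceil$. Then $r/n\le2n^{-\gamma}\le1/(8m)$. The assumed algorithm solves an arbitrary $H$ in polynomial time with probability at least $1/4$, and its answer can be checked. Solving $H$ is PPAD-complete [7]. ∎

## 6. Concluding remarks

For a fixed number of players, shuffling any constant fraction of the strategies makes exact equilibria easy to compute, with probability tending to one. The proof uses nothing about the values of the payoffs. It rests on a fixed-point theorem and on the symmetry of the marked labels.

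We leave the following questions open.

1. *The support bound.* For fixed $\delta$ and $N\ge3$, our bound has order $\varepsilon^{-N}\log(1/\varepsilon)$, while best-response cycles force only order $1/\varepsilon$. Are cycles the worst case? Is a bound polynomial in $N$ possible?
2. *Expected running time.* In polynomial time, our failure probability is a negative power of $\log n$. For fixed $\delta$, can it be made a negative power of $n$, or small enough to give expected polynomial time?
3. *Learning dynamics.* Our search is centralized. Is there a natural adaptive process that reaches these small equilibria?
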